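# Spare singletons and blocks of zeros in arbitrary position: a bound for cyclic codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singleton procedure, which underlies the shift bound and the bound C of Piva and Sala, uses one singleton column for each row it deletes. We show that the other singletons also force weight. The resulting inequality involves the length $n$ and its least prime factor, and it contains the shift bound as its first case.

We then study defining sets that contain $k$ blocks of consecutive zeros in arbitrary positions. If the blocks have total length $(1-R)n$ and $n\to\infty$ through primes, then $d\ge n\big(1-(R+o(1))^{1/k}\big)$, uniformly in $k$ and in the field. An explicit version holds for every length coprime to $q$, can be computed in polynomial time, and is asymptotically attained by simplex codes. On suitable codes of prime length with $q\equiv1 \pmod n$, it exceeds the BCH, Hartmann–Tzeng, Betti–Sala, Roos and C bounds by an arbitrarily large factor. On other such codes it exceeds the shift bound by a constant factor.

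## Introduction

The BCH bound turns one block of consecutive zeros of a cyclic code into a lower bound on its distance. The Hartmann–Tzeng (HT) bound [9], the Roos bound [15], the Betti–Sala (BS) bound [1] and the bound C of Piva and Sala [13] can use more blocks, provided that they lie along an arithmetic progression. Piva and Sala prove their bound with the *singleton procedure*, which extracts a triangular submatrix from the circulant matrix of the Fourier transform of a codeword. Optimizing this procedure, at exponential cost, gives the shift bound [12, 16, 5].

When the procedure deletes a row, that row often owns several singleton columns, and all but one are ignored. Can these spare singletons be turned into distance? The simplest instance is a defining set with $k$ blocks of length $\ell$ at unrelated positions. Here $\ell+1$ consecutive rows typically have $k$ singletons each, but deleting them only proves the BCH bound $\ell+1$.

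The answer is positive. We apply the procedure to several cyclic shifts of the codeword at once, and we use the fact that their supports overlap. This gives two explicit results: bound A, which extends the shift bound, and bound B, its polynomial-time specialization to blocks. They profit from at most about $\log_2 p$ blocks, where $p$ is the least prime factor of $n$. Our main theorem removes this restriction for large prime lengths. For instance, if $k\to\infty$ blocks of length $\ell$ fill half of a prime length, then $d\ge(2\ln 2-o(1))\ell$, wherever the blocks are.

For later bounds based on special patterns of zeros, see [14, 19]. In the language of polynomials, we bound the number of $n$-th roots of unity at which a polynomial with exponents in $k$ intervals can vanish. Intervals reduced to single points are treated in [3, 10, 11], and intervals close to an arithmetic progression in [17]. Comparing a polynomial with its multiplicative shifts is a known device. It appears with two shifts in [4, 11], and with determinants of several shifts in [8, 6]. We have not found the inequalities below in the literature.

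The paper is organized as follows.

- Section 1 fixes the notation, recalls the singleton procedure and collects the known results that we need.
- Section 2 states and proves bound A, bound B and the main theorem.
- Section 3 discusses the cost and the sharpness of bound B, and compares it with the bounds of [13] and with the shift bound.

## 1. Preliminaries

### 1.1 Backgrounds

Let $n\ge2$ be coprime to $q$, and let $p$ be its least prime factor. Let $\alpha$ be a primitive $n$-th root of unity in an extension $\mathbb F$ of $\mathbb F_q$. Positions are elements of $\mathbb Z_n$. The discrete Fourier transform (DFT) of $c\in\mathbb F^n$ is
$$\hat c_i=\sum_x c_x\alpha^{ix}.$$
The letter $C$ denotes a nonzero cyclic code of length $n$ over $\mathbb F_q$, with distance $d$ and defining set $S_C=\{i:\hat c_i=0\text{ for all }c\in C\}$. The letter $k$ never denotes its dimension.

**Definition 1.** We say that $S_C$ *contains $k$ blocks* of lengths $\ell_1\ge\dots\ge\ell_k\ge1$ if it contains $k$ cyclic intervals of these lengths, pairwise disjoint and non-adjacent.

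In the notation of [13], the blocks $0^{\ell_j}$ are separated by arbitrary gaps $\Delta^{r_j}$ with $r_j\geq 1$.

### 1.2 The singleton procedure

For $c\neq0$, consider the matrix with entry $\hat c_{i+a}$ in row $a$ and column $i$. Its rows are the cyclic shifts of $\hat c$.

**Definition 2.** An *elimination* for $c$ is a sequence of rows $a_1,\dots,a_t$ such that all the sets
$$N_h=\{i:\ \hat c_{i+a_h}\ne0,\ \ \hat c_{i+a_{h'}}=0\text{ for all }h'<h\}$$
are nonempty. Its *profile* is the sequence $t_j=|\{h:|N_h|\ge j\}|$, $j\geq1$.

The singleton procedure deletes the rows in the order $a_t,\dots,a_1$. The set $N_h$ consists of the singletons of row $a_h$ at the moment of its deletion. The largest value of $t=t_1$ is the *pseudo-rank*. It depends only on the zero set of $\hat c$, and it is at most the weight of $c$.

The *shift bound* is the least pseudo-rank over all zero sets that contain $S_C$ and differ from $\mathbb Z_n$. See [5] for the link with the formulation in [12].

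### 1.3 Auxiliary results

Define the nonincreasing sequence
$$\gamma_1=1,\qquad \gamma_2=1-\frac1p,\qquad \gamma_j=\max\{0,\,1-2p^{-1/(j-1)}\}\quad(j\ge3).$$
The next lemma follows the argument of [3, 10].

**Lemma 3.** *A nonzero polynomial over $\mathbb F$ of degree less than $n$, with at most $j$ terms, is nonzero on at least $\gamma_jn$ of the $n$-th roots of unity.*

*Proof.* We may assume that there are exactly $j\geq2$ terms, with exponents $0,e_1,\dots,e_{j-1}$. If $j=2$, there are at most $\gcd(e_1,n)\le n/p$ roots.

If $j\ge3$, Minkowski's linear forms theorem gives $1\le u<p$ such that each $ue_i$ is congruent modulo $n$ to an integer of absolute value at most $B=np^{-1/(j-1)}$. The substitution $x\mapsto x^u$ permutes the $n$-th roots of unity. It produces a nonzero Laurent polynomial with exponents in $[-B,B]$, which has at most $2B$ roots. ∎

The *energy* of $Y\subseteq\mathbb Z_n$ is $\operatorname{en}(Y)=\sum_g|Y\cap(Y+g)|^2$. We use three published results.

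- **Balog–Szemerédi–Gowers** [18, §2.5]. If $\operatorname{en}(Y)\ge\theta|Y|^3$, then some $Y'\subseteq Y$ satisfies $|Y'|\ge|Y|/K$ and $|Y'+Y'|\le K|Y'|$, where $K$ depends only on $\theta$.
- **Freiman–Green–Ruzsa** [7]. If $|Y'+Y'|\le K|Y'|$, then $Y'$ lies in a set $G=H+\{b+\sum_{i\le D}x_ig_i:0\le x_i<L_i\}$, where $H$ is a subgroup and both $D$ and $|G|/|Y'|$ are bounded in terms of $K$.
- **Efron–Stein** [2, Theorem 3.1]. Let $f$ be a real function of independent random variables, and let $f^{(i)}$ be its value after resampling the $i$-th one. Then $\operatorname{Var}f\le\frac12\sum_i\mathbb E(f-f^{(i)})^2$.

**Lemma 4.** *For each $0<\theta<1$ there is an integer $\Gamma(\theta)\geq1$ with the following property. Let $n$ be prime, let $L\geq1$, and let $w$ be large in terms of $\theta$ and $L$. If $|Y|\le w$ and $\operatorname{en}(Y)\ge\theta w^3$, then there are $Y'\subseteq Y$ and $g\ne0$ such that*
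$$|Y'|\ge w/\Gamma(\theta),\qquad |Y'+\{0,g,\dots,Lg\}|\le\Gamma(\theta)w.$$

*Proof.* Since $\operatorname{en}(Y)\le|Y|^3$, we have $|Y|\ge\theta^{1/3}w$. Take $Y'$ and $G$ as above. If $H=\mathbb Z_n$, any $g\neq 0$ works. Otherwise $H=0$, and we may assume that all the $g_i$ are nonzero. Some $L_i$ is at least $|Y'|^{1/D}\ge L$. Then $Y'+\{0,g_i,\dots,Lg_i\}\subseteq G\cup(G+L_ig_i)$. ∎

## 2. The new bounds

### 2.1 Statement of bound A, bound B and the main theorem

**Proposition 5 (bound A).** *Let $c\ne0$ have weight $w$, and let $(t_j)$ be the profile of an elimination for $c$. For every $k\ge1$,*
$$n\Big(1-\big(1-\tfrac wn\big)^k\Big)\ \ge\ \sum_{j=1}^k\gamma_jt_j .$$

**Remark 6.** For $k=1$ this reads $w\ge t_1$. Taking the best elimination and the best $k$ for each zero set therefore gives a field-independent bound that is never below the shift bound.

**Proposition 7 (bound B).** *If $S_C$ contains $k$ blocks of lengths $\ell_1\ge\dots\ge\ell_k$, then*
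$$d\ \ge\ n\left(1-\Big(1-\frac1n\sum_{j=1}^k\gamma_j(\ell_j+1)\Big)^{1/k}\right).$$

For $k=1$ this is the BCH bound. The factors $\gamma_j$ vanish when $j\geq1+\log_2p$. For large prime lengths they can be dropped altogether, at the price of a small error that does not depend on $k$.

**Theorem 8.** *For every $\varepsilon>0$ there is $n_0$ such that the following holds for every prime $n\ge n_0$, every $q$ coprime to $n$ and every $k\ge1$. If $S_C$ contains $k$ blocks of total length $(1-R)n$, then*
$$d\ \ge\ n\big(1-(R+\varepsilon)^{1/k}\big).$$

**Remark 9.** Some hypothesis on $n$ is necessary. If $n=k(\ell+1)$, the word $\sum_{i=0}^{\ell}x^{ik}$ has weight $n/k$, although its DFT has $k$ blocks of zeros with $R=1/(\ell+1)$. The value of $n_0$ given by our proof is very large, so Proposition 7 is the statement to use for a specific code.

### 2.2 Proofs of bound A and bound B

For $P,N\subseteq\mathbb Z_n$, let $\operatorname{rk}(P,N)$ be the rank of the matrix $(\alpha^{gi})_{g\in P,\,i\in N}$. It is unchanged when $P$ or $N$ is translated.

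**Lemma 10.** *Let $X$ be the support of $c$. For every elimination and every $P\subseteq\mathbb Z_n$,*
$$|X+P|\ge\sum_h\operatorname{rk}(P,N_h).$$

*Proof.* For $g\in P$, the vector $(\alpha^{gi}\hat c_{i+a_h})_i$ is the DFT of the word $x\mapsto\alpha^{a_h(x-g)}c_{x-g}$, whose support is $X+g$. The matrix having all these vectors as rows therefore has rank at most $|X+P|$.

Group its rows according to $h$, and keep the columns in the disjoint sets $N_1,\dots,N_t$. The rows of group $h'$ vanish on $N_h$ when $h'<h$, so we obtain a block triangular matrix. Its $h$-th diagonal block is $(\alpha^{gi})_{g\in P,\,i\in N_h}$, with the columns multiplied by nonzero scalars. ∎

*Proof of Proposition 5.* Let $P=\{g_1,\dots,g_k\}$, where the $g_j$ are independent and uniform in $\mathbb Z_n$. Then $\mathbb E|X+P|=n(1-(1-w/n)^k)$.

Fix $h$ and $j\le\min(k,|N_h|)$, and condition on $g_1,\dots,g_{j-1}$. Choose $j$ exponents in $N_h$. There is a nonzero polynomial with these exponents that vanishes at $\alpha^{g_1},\dots,\alpha^{g_{j-1}}$. By Lemma 3, it is nonzero at $\alpha^{g_j}$ with probability at least $\gamma_j$. In that event, row $g_j$ is outside the span of the previous rows. Hence
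$$\mathbb E\operatorname{rk}(P,N_h)\ge\sum_{j\le\min(k,|N_h|)}\gamma_j.$$
Sum over $h$ and apply Lemma 10. ∎

*Proof of Proposition 7.* Let $c\in C$ have weight $d$. For each $e$ with $\hat c_e\ne0$, let $\ell(e)\ge0$ be the number of consecutive zeros of $\hat c$ immediately before $e$. The rows $a=0,1,\dots,\max_e\ell(e)$ form an elimination, in which the singletons of row $a$ are
$$\{e-a:\ \ell(e)\ge a\}.\tag{1}$$
Its profile lists the numbers $\ell(e)+1$ in nonincreasing order, followed by zeros.

Call the first nonzero position of $\hat c$ after a block its *pivot*. Let $E_j$ be the set of pivots of the $j$ longest blocks, so that $|E_j|\le j$. Extend each block by the position that follows it. The extended blocks are disjoint, and one with pivot $e$ lies in $[e-\ell(e),e]$. Therefore
$$t_1+\dots+t_{|E_j|}\ \ge\ \sum_{e\in E_j}(\ell(e)+1)\ \ge\ \sum_{i\le j}(\ell_i+1)\qquad(j\le k).\tag{2}$$
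Since $(\gamma_j)$ is nonnegative and nonincreasing, summation by parts gives $\sum_{j\le k}\gamma_jt_j\ge\sum_{j\le k}\gamma_j(\ell_j+1)$. Now apply Proposition 5. ∎

### 2.3 Proof of the main theorem

In this subsection $n$ is prime. Call $P$ a *basis* for $E\subseteq\mathbb Z_n$ if $|P|=|E|=\operatorname{rk}(P,E)$. When $E$ is large, Lemma 3 no longer shows that random shifts form a basis. We prove instead that some basis makes $X+P$ almost as small as random shifts would.

**Proposition 11.** *For every $0<\varepsilon<1$ there is $K$ such that, if $n$ is prime and $E,X\subseteq\mathbb Z_n$ have sizes $k,w\ge K$, then some basis $P$ for $E$ satisfies*
$$n-|X+P|\ \ge\ n\big((1-w/n)^k-\varepsilon\big).$$

We need two lemmas. Put $\Omega=\{\alpha^e:e\in E\}$, and let $V$ be the $k$-dimensional space of functions $\Omega\to\mathbb F$. Write $v_g$ for the function $x\mapsto x^g$. The $v_g$ span $V$, and $P$ is a basis for $E$ exactly when $(v_g)_{g\in P}$ is a basis of $V$. Let $W(Q)$ be the span of the $v_g$ with $g\in Q$.

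For $0\le\eta<1$, call $Q\subseteq\mathbb Z_n$ *$\eta$-free* if every nontrivial linear combination of the $v_g$, $g\in Q$, has at most $\eta k$ zeros in $\Omega$. In that case $\dim W(Q)=|Q|$, and every translate of $Q$ is $\eta$-free. The set $\{0\}$ is $0$-free.

**Lemma 12.** *Given $\sigma\geq1$ and $\beta>0$, there is $L_0$ such that the following holds when $k$ is large in terms of $\sigma$ and $\beta$. Let $Q$ be $\eta$-free, with $|Q|\le\sigma$ and $\eta+\beta<1$, and let $g\ne0$. Then for some $1\le J\le L_0$ the sets $Q$ and $Q+Jg$ are disjoint and their union is $(\eta+\beta)$-free.*

*Proof.* Choose $s$ with $2^s>(s+1)^\sigma$, and put $u=\lceil2s/\beta\rceil$ and $L_0=2^u$. Suppose that the conclusion fails for each $J\in\{1,2,4,\dots,2^{u-1}\}$.

For each such $J$ there are $f_J,f'_J\in W(Q)$, not both zero, such that $f_J=v_g^Jf'_J$ at more than $(\eta+\beta)k$ points. Since $Q$ is $\eta$-free, $f'_J$ is not the zero function. Hence there is a set $\Omega_J$ of at least $\beta k$ points on which the equality holds and $f'_J$ does not vanish.

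On average, a point of $\Omega$ lies in at least $\beta u\ge2s$ of these $u$ sets. So at least $\beta k/2$ points lie in $s$ or more of them. Consequently some $s$ of the sets, with indices $J_1,\dots,J_s$, have an intersection $\Omega'$ of size at least $\beta k/2^{u+1}$.

For $I\subseteq\{1,\dots,s\}$ we have, on $\Omega'$,
$$\prod_{i\in I}f_{J_i}\prod_{i\notin I}f'_{J_i}=v_g^{\sum_{i\in I}J_i}\prod_{i=1}^sf'_{J_i}.$$
The $2^s$ left-hand sides are forms of degree $s$ in at most $\sigma$ fixed functions. They lie in a space of dimension at most $(s+1)^\sigma$, so they are linearly dependent. The exponents on the right are distinct and smaller than $2^u$. Thus a nonzero polynomial of degree less than $2^u$ vanishes on $v_g(\Omega')$.

Since $n$ is prime, $v_g$ is injective, and so $|\Omega'|<2^u$. This is impossible for $k\ge2^{2u+1}/\beta$. ∎

The next proof uses the uniqueness of a largest maximizer, an argument familiar from Harder–Narasimhan filtrations.

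**Lemma 13.** *If $Q$ is $\eta$-free, then for every subspace $U$ of $V$,*
$$\frac1n\sum_h\dim\big(U\cap W(h+Q)\big)\le|Q|\Big(\frac{\dim U}k+\eta\Big).$$

*Proof.* Let $\phi(U)$ be the left-hand side minus $|Q|\dim U/k$. We have
$$\phi(U+U')+\phi(U\cap U')\ge\phi(U)+\phi(U').$$
So the sum of two maximizers of $\phi$ is a maximizer, and there is a unique largest maximizer $U_0$.

Multiplication by $v_1$ preserves $\phi$, and hence preserves $U_0$. This operator is diagonal with distinct eigenvalues. Therefore $U_0$ consists of all the functions supported on some $\Omega_0\subseteq\Omega$.

If $|\Omega_0|<(1-\eta)k$, then $U_0$ meets each $W(h+Q)$ trivially, and $\phi(U_0)\le0$. Otherwise $\phi(U_0)\le|Q|-|Q|(1-\eta)=\eta|Q|$. ∎

*Proof of Proposition 11.* We may assume $kw\le\Lambda n$, where $\Lambda=\max\{1,\ln(1/\varepsilon)\}$, since otherwise any basis works.

We will split $X$ into a structured part, a small part and a part of low energy. We then build $P$ greedily from random translates of a free set $Q$. The choice of $Q$ makes the contribution of the structured part negligible, while the part of low energy behaves as it would under independent shifts.

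*Step 0: constants.* Put $\eta=\varepsilon/(14\Lambda^2)$ and $a=\lceil\ln(1/\eta)\rceil$. For an integer $M\ge0$, let $r(M)$ be the least $r\geq1$ with $2^r\ge aM^2/\eta$, and put
$$\sigma(M)=2^{Mr(M)},\qquad \theta(M)=\frac{\eta^2}{a^3\sigma(M)}.$$
Define $M_0=0$, $M_{i+1}=M_i+\Gamma(\theta(M_i))$ and $M^*=M_{\lceil1/\eta\rceil}$. Take $L_0$ from Lemma 12 with $\sigma=\sigma(M^*)$ and $\beta=\eta/(M^*r(M^*))$, and put $L=r(M^*)L_0$.

All these numbers depend only on $\varepsilon$. We take $K$ large in terms of them.

*Step 1: splitting $X$.* Let $Y_0=X$. To obtain $Y_{i+1}$ from $Y_i$, remove subsets given by Lemma 4, with $\theta=\theta(M_i)$, until the energy is below $\theta(M_i)w^3$. This takes at most $\Gamma(\theta(M_i))$ removals.

For some $0\le i<\lceil1/\eta\rceil$ we have $|Y_i\setminus Y_{i+1}|\le\eta w$. Fix this $i$, and put
$$M=M_i,\qquad X'=X\setminus Y_i,\qquad X''=Y_i\setminus Y_{i+1},\qquad Y=Y_{i+1}.$$
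Then $|X''|\le\eta w$ and $\operatorname{en}(Y)<\theta(M)w^3$. The set $X'$ is a union of at most $M$ sets $X_\nu$, each satisfying $|X_\nu+\{0,g_\nu,\dots,Lg_\nu\}|\le Mw$ for some $g_\nu\ne0$.

*Step 2: the set $Q$.* Start from $\{0\}$ and apply Lemma 12 exactly $r=r(M)$ times with each $g_\nu$. We obtain an $\eta$-free set $Q$ with $|Q|\le\sigma(M)$. For each $\nu$, it is a union of $|Q|/2^r$ translates of a subset of $\{0,g_\nu,\dots,Lg_\nu\}$. Therefore
$$|X'+Q|\le M^2w|Q|/2^r\le\eta w|Q|/a.\tag{3}$$

*Step 3: a random independent set.* Let $m=\lceil ak/|Q|\rceil$, so that $ak\le m|Q|\le2ak$. Choose $h_1,\dots,h_m$ independently and uniformly in $\mathbb Z_n$. List the elements of $h_1+Q,\dots,h_m+Q$, using a fixed order on $Q$. Select an entry $g$ when $v_g$ is outside the span of the vectors of the earlier entries.

Let $P_j$ be the set selected from the first $j$ translates. Put $b_j=|P_{j+1}|-|P_j|$ and $\kappa_j=1-|P_j|/k$. By Lemma 13,
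$$\mathbb E(b_j\mid h_1,\dots,h_j)\ge|Q|(\kappa_j-\eta).$$
Hence $\mathbb E\kappa_{j+1}-\eta\le(1-|Q|/k)(\mathbb E\kappa_j-\eta)$, and
$$\mathbb E\kappa_m\le\eta+e^{-a}\le2\eta.\tag{4}$$

*Step 4: most shifts of $Y$ cover about the same number of new positions.* Put
$$\delta=|Y|/n,\qquad z_j=n-|Y+P_j|,\qquad \psi_j(g)=|(Y+g)\setminus(Y+P_j)|.$$
The average of $\psi_j(g)$ over $g$ is $\delta z_j$.

Deleting one entry from a list changes the selected set by at most one removal and one insertion. Indeed, nothing changes if the entry was not selected. If it was, the two spans differ by one dimension until some later entry lies in the larger span but not in the smaller. That entry is newly selected, and from then on the spans agree.

Thus resampling one $h_i$ changes $P_j$ by at most $4|Q|$ removals and insertions. Removing or inserting $g'$ changes $\psi_j(g)$ by at most $|(Y+g)\cap(Y+g')|$. As a function of $g$, this quantity has Euclidean norm $\operatorname{en}(Y)^{1/2}$. The triangle inequality and the Efron–Stein inequality give
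$$\sum_g\operatorname{Var}\psi_j(g)\le8m|Q|^2\operatorname{en}(Y).$$

Adding the same element to all the $h_i$ translates $P_j$, so $\mathbb E\psi_j(g)$ does not depend on $g$. The constant closest to $\psi_j$ in Euclidean norm is its average. Therefore
$$\mathbb E\sum_g\big(\psi_j(g)-\delta z_j\big)^2\le8m|Q|^2\theta(M)w^3.$$

Let $\xi_j=\sum_{g\in h_{j+1}+Q}|\psi_j(g)-\delta z_j|$. Since $h_{j+1}$ is independent of $P_j$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_{j<m}\xi_j\le m|Q|\big(8m|Q|^2\theta(M)w^3/n\big)^{1/2}\le8\eta\Lambda^{3/2}n.\tag{5}$$
In the last step we used $m|Q|\le2ak$, $a^3|Q|\theta(M)\le\eta^2$ and $kw\le\Lambda n$.

*Step 5: counting uncovered positions.* We have $z_0=n$ and
$$z_{j+1}\ge z_j-\sum_{g\in P_{j+1}\setminus P_j}\psi_j(g)\ge(1-\delta b_j)z_j-\xi_j .$$
Here $\delta b_j\le\Lambda|Q|/k\le1$ and $\sum_jb_j\le k$. Since $0\le(1-\delta)^b-(1-\delta b)\le b^2\delta^2$ for integers $b\geq0$,
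$$\prod_j(1-\delta b_j)\ge(1-\delta)^k-k|Q|\delta^2\ge(1-w/n)^k-\eta\Lambda^2,$$
provided that $k\geq|Q|/\eta$. Together with (5), this gives
$$\mathbb Ez_m\ge n\big((1-w/n)^k-9\eta\Lambda^2\big).$$

Extend $P_m$ to a basis $P$ by adding $\kappa_mk$ elements. Then
$$n-|X+P|\ge z_m-|X'+P_m|-|X''+P_m|-\kappa_mkw.$$
By (3), $|X'+P_m|\le m|X'+Q|\le2\eta kw$. Also $|X''+P_m|\le\eta kw$, and by (4) the last term has expectation at most $2\eta kw$. So the expectation of $n-|X+P|$ is at least $n((1-w/n)^k-14\eta\Lambda^2)$. Some outcome gives the required basis. ∎

*Proof of Theorem 8.* We may assume $\varepsilon<1$. Take $K$ from Proposition 11, and take $n_0$ so that $\gamma_K\ge1-\varepsilon$ for all primes $n\ge n_0$.

Let $c\in C$ have weight $d$ and support $X$. Let $E=E_k$ be the set of pivots in the proof of Proposition 7, and put $k'=|E|\le k$. It suffices to prove that $(1-d/n)^{k'}\le R+\varepsilon$.

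- If $d<K$, then $\hat c$ has at most $\varepsilon n$ zeros by Lemma 3. So $R+\varepsilon\ge1$.
- If $k'<K$, then Proposition 5 and (2) give $1-(1-d/n)^{k'}\ge(1-\varepsilon)(1-R)\geq 1-R-\varepsilon$.
- If $d,k'\ge K$, let $P$ be the basis given by Proposition 11. Every $E'\subseteq E$ has $\operatorname{rk}(P,E')=|E'|$. By Lemma 10, (1) and (2),
$$|X+P|\ge\sum_{a\ge0}|\{e\in E:\ell(e)\ge a\}|=\sum_{e\in E}(\ell(e)+1)\ge(1-R)n.$$
Hence $R\ge(1-d/n)^{k'}-\varepsilon$. ∎

## 3. Computational costs and comparisons

To evaluate bound B, list the maximal blocks of $S_C$, sort their lengths by counting, and try each $k$. Over all choices of $\alpha$ this takes $O(n^2)$ arithmetic operations and root extractions. The cost given in [13] for bound C is $O(n^5)$.

**Example 14 (sharpness).** Let $m>q$ be prime and let $n=(q^m-1)/(q-1)$. Then $n$ is coprime to $q-1$, and all its prime factors are congruent to $1$ modulo $m$. Let $e=(q-1)^{-1}$ in $\mathbb Z_n$. The cyclic code with nonzeros $e,eq,\dots,eq^{m-1}$ is the simplex code, with $d=q^{m-1}$.

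Since $eq^{i+1}-eq^i\equiv q^i$, its blocks satisfy $\ell_j+1=q^{m-j}$. Fix $q$ and $k$, and let $m\to\infty$. The $k$ longest blocks give $R\to q^{-k}$, while $\gamma_k\to1$ and $d/n\to1-1/q$. So bound B is asymptotically attained for every fixed $k$.

These lengths need not be prime, and the BCH bound is also tight here. We do not know whether $1-R^{1/k}$ is optimal when $R^{-1/k}$ is not a prime power.

We now compare bound B with the shift bound.

**Proposition 15.** *Let $n>4\ell$ be prime, with $\ell\ge2$ and $q\equiv1\pmod n$, and let $S_C=\{\pm1,\dots,\pm\ell\}$. The shift bound is at most $\ell+2$. For $\ell=\lfloor n/4\rfloor$ and $n\to\infty$, bound B is at least $(1-1/\sqrt2-o(1))n$, which is eventually more than $1.17$ times as large.*

*Proof.* The estimate for bound B is Proposition 7 with $k=2$.

For the shift bound, define a sequence $(B_i)_{i\in\mathbb Z}$ over $\mathbb Q(x,y,z)$ by
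$$B_i=xB_{i-1}+yB_{i-\ell-1}+zB_{i-\ell-2},\qquad B_0=1,\quad B_{-\ell}=\dots=B_{-1}=B_1=0.$$
Then $B_2=\dots=B_\ell=0$ and $B_{\ell+1}=y$. All later terms are nonzero polynomials with nonnegative coefficients. The reversed recurrence has the same shape, with the algebraically independent coefficients $-y/z$, $-x/z$, $1/z$. So $B$ vanishes exactly on $\Sigma=\{\pm1,\dots,\pm\ell\}\subset\mathbb Z$. By the recurrence, the matrix $(B_{i+a})$ has rank at most $\ell+2$.

Take an elimination $a_1,\dots,a_t$ for the zero set $S_C$, with $t\geq2$, and choose $i_h\in N_h$. After a translation, $a_1=0$. Represent $i_2,\dots,i_t$ by integers in $[-\ell,\ell]$. For $h<t$, represent $a_h$ by the integer for which $i_t+a_h\in\Sigma$.

If $h'<h$, the integer $i_h+a_{h'}$ has absolute value at most $3\ell$ and is congruent to an element of $\Sigma$. Since $n>4\ell$, it belongs to $\Sigma$. Finally, replace $i_1$ by $0$ and $a_t$ by $-i_t$. The matrix $(B_{i_h+a_{h'}})$ is then triangular with nonzero diagonal, so $t\le\ell+2$. ∎

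**Example 16.** For $n=101$, $q=607$ and $\ell=25$, the shift bound is at most $27$ and bound B gives $d\geq31$. On this code the Roos bound gives $34$, using $16$ intervals of length $18$ that start at terms of the progression $8+25j$, $0\le j<32$. So bound B does not always dominate the Roos bound.

On other codes, bound B beats all the polynomial-time bounds compared in [13] by an arbitrarily large factor. We make no attempt to optimize the constants.

**Proposition 17.** *Let $H\ge14$ be an integer, let $n$ be a prime that is large in terms of $H$, and let $q\equiv1\pmod n$. There is a cyclic code of length $n$ over $\mathbb F_q$ for which bound B is at least*
$$\frac{n}{15H}\ln\frac H{13},$$
*while the BCH, HT, BS, Roos and C bounds are at most $7n/H$ for every choice of $\alpha$.*

*Proof.* Write $\|z\|$ for the distance from $z$ to $n\mathbb Z$. By Bertrand's postulate there are primes $H<p_1<p_2<p_3$ with $p_\nu<2^\nu H$. Let
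$$S_C=\{z:\ \|p_\nu z\|>2n/H\ \text{ for }\nu=1,2,3\}.$$
Its complement is a union of at most $14H$ intervals and has at most $12n/H+3$ elements. For large $n$, bound B is therefore at least
$$n\big(1-(13/H)^{1/(14H)}\big)\ge\frac{n}{15H}\ln\frac H{13}.$$

Put $I=\{z:\|z\|\le n/H\}$ and $\mu=\lceil n/H\rceil+H$. Call $u\in\mathbb Z_n$ *fast* if $\|Ju\|\ge H$ for all $1\le J\le H$. We need two facts.

*(a) If $u$ is fast, then $\{0,u,\dots,(\mu-1)u\}+I=\mathbb Z_n$.*

Let $1\le J\le H$ minimize $\tau=\|Ju\|$. Dirichlet's theorem gives $H\le\tau\le n/H$. After changing the sign of $u$ if necessary, $Ju=an+\tau$ for an integer $a$, and $\gcd(a,J)=1$ by minimality.

Write any integer $y$ as $bn/J+y'$, with $b\in\mathbb Z$ and $0\le y'<n/J$. Let $j$ be the least integer with $j\ge Jy'/\tau$ and $ja\equiv b\pmod J$. Then $0\le j<n/\tau+J\le\mu$. Moreover, $ju-y$ is congruent modulo $n$ to $j\tau/J-y'$, which lies in $[0,\tau)$.

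*(b) If $u\ne0$, at least two of $p_1u,p_2u,p_3u$ are fast.*

Suppose, for instance, that $J_\nu p_\nu u\equiv y_\nu$ for $\nu=1,2$, with $1\le J_\nu\le H$ and $0<|y_\nu|<H$. Then $J_2p_2y_1\equiv J_1p_1y_2$. For $n>16H^3$ this is an equality of integers, but $p_1$ does not divide its left-hand side.

For any $\alpha$, the Roos bound has the following form. Let $u,v\ne0$ and $A=\{0,u,\dots,(m-1)u\}$. Suppose that $b+jv+A\subseteq S_C$ for $s\geq1$ of the indices $0\le j<\bar s$, and that at most $m-1$ indices fail. The resulting bound is $m+s$.

By (b), there is $\nu$ such that $p_\nu u$ and $p_\nu v$ are both fast. Multiplying by $p_\nu$, we may assume that $u$ and $v$ are fast and that $S_C$ is disjoint from $I+I$. By (a), $m<\mu$, and $\lceil\mu/m\rceil$ translates of $W=I-A$ cover $\mathbb Z_n$. So $|W|\ge nm/(2\mu)$.

Choose a minimal $D\subseteq\{0,\dots,\mu-1\}$ with $Dv+I=\mathbb Z_n$. A minimal cover by cyclic intervals covers no point three times, so $|D||I|\le2n$. For each $j_0$, the intervals $b+jv+I$ with $j\in j_0+D$ cover $W$. Hence at least $|W|/|I|$ of these indices satisfy $b+jv\in W+I$, and every such index fails.

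Sum over $0\le j_0\le\bar s-\mu$. Each index is counted at most $|D|$ times, so if $\bar s\geq\mu$ then
$$m-1\ge(\bar s-\mu+1)\frac{|W|}{|D||I|}\ge(\bar s-\mu+1)\frac m{4\mu}.$$
Thus $\bar s<5\mu$, and $m+s<6\mu\le7n/H$.

Since $n$ is prime, the BCH and HT bounds are special cases of the Roos bound. The BS and C bounds are at most $2\ell+s+1$, where $\ell$ and $s$ are the lengths of progressions with nonzero step contained in $S_C$. By (a) and (b), these lengths are less than $\mu$. ∎
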